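\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\clients}{\mathcal{C}}
\newcommand{\Fed}{\mathsf{Fed}}
\newcommand{\Sh}{\mathsf{Sh}}
\newcommand{\MM}{\mathsf{MatMul}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\word}[1]{\langle #1\rangle}
\newcommand{\cat}[1]{\mathbin{\|_{#1}}}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{A Homomorphism Proof of Shared-State Factorization\\ for Typed Federated Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shared-state factorization splits a federated computation into local encoders, a commutative merge on a state of fixed dimension, and a decoder. \citet{mailis2026} proved that every one-round program of their typed tensor language has one. Their proof translates expressions into families of local maps, assembles encoders from those maps, and verifies the result. We give a simpler proof that needs no translation. We read a federated tensor as a word with one letter per client. The state of a program turns concatenation of words into merging, so it is determined by its values on one-letter words. The encoder is therefore the program's own state expression, run on a single client. The argument yields the same factorization as the original. The converse theorem, the iterative theorem, and linear-time extraction follow in a few lines each, both for the base language and for its conservative extensions.
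\end{abstract}

\section{Introduction}\label{sec:intro}

Many federated algorithms have the same outline. Every client summarizes its data, the summaries are combined, and the answer is read from the combination. Means, Gram matrices, and empirical gradients are all obtained in this way.

\citet{mailis2026} introduced a typed tensor language in which this outline is a theorem about programs. A program is written in terms of whole federated tensors, with no mention of individual clients. Their main result, their Theorem~1, says that a one-round program can nevertheless be executed through client summaries of fixed size. This paper gives a simpler proof of that result.

\textbf{Shared-state factorization.} Let $X=\{X^{(c)}\}_{c\in\clients}$ be an input in which client $c$ holds $n_c$ records. The theorem asserts that the output can be written as
\begin{equation}\label{eq:factorization}
\sigma_{\clients}(X)=\psi\Big(\bigoplus_{c\in\clients}\phi_{n_c}(X^{(c)})\Big),
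\end{equation}
where the merge $\oplus$ acts on a space whose dimension depends only on the program. The original proof builds the encoders $\phi_n$ from auxiliary local maps, one family for each subexpression, and then checks \eqref{eq:factorization} against that construction.

\textbf{Why splitting a federation suffices.} Write $g(X)$ for the state that the program passes to its decoder, and $XY$ for the input formed by the clients of $X$ followed by those of $Y$. We prove the single law
\begin{equation}\label{eq:hom}
g(XY)=g(X)\oplus g(Y).
\end{equation}
This law compares the program with itself, so it can be proved before any encoder has been defined. Applying it until every piece has one client gives \eqref{eq:factorization}, with $g$ itself as the encoder.

\textbf{Contributions.} The language and the theorems are due to \citet{mailis2026}. The passage from \eqref{eq:hom} to \eqref{eq:factorization} is the homomorphism lemma for lists \citep{bird1986}. What we add is the following.
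\begin{enumerate}[leftmargin=*, topsep=2pt, itemsep=0pt]
\item \emph{A direct proof of factorization}. We derive \eqref{eq:hom} from the semantic definitions by an induction with one inductive case, followed by one check for each of the two ways of forming shared state.
\item \emph{One argument for the whole group of results}. With the formula for the encoder in hand, the converse, iteration, and extraction need no further induction or construction.
\end{enumerate}

\textbf{Scope.} We keep the original hypotheses and obtain the original state space, merge, encoders, and decoder. Clients may be empty, and any aggregation with a merge structure is allowed. We use the definitions of \citet{mailis2026}, restated below, and none of their propositions. Their results on centralized evaluation, learning, and privacy are not our subject.

\textbf{Paper structure.} Section~\ref{sec:language} presents the language in terms of words. Section~\ref{sec:factorizations} states the theorems, and Section~\ref{sec:discussion} comments on the hypotheses. Appendix~\ref{app:related} covers related work, Appendix~\ref{app:spec} lists the primitives, and Appendix~\ref{app:proofs} contains all proofs.

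\section{Federated tensor expressions as maps on words}\label{sec:language}

This section recalls the values and operations of the language. It then states the one fact about expressions that we need.

\subsection{Semantic objects}

A shape $\mathbf s$ is a possibly empty tuple of positive integers. A value of the \emph{shared type} $\Sh(\mathbf s)$ is a tensor in $\RR^{\mathbf s}$. For $n\ge0$, let $\mathcal X_n(r,\mathbf d)$ be the space of real tensors whose shape is $\mathbf d$ with $n$ inserted at position $r$. Axis $r$ is the \emph{record axis}, and $\cat r$ denotes concatenation of tensors along it.

\begin{definition}[Federated tensor]
A federation $\clients$ is a nonempty, finite, totally ordered set of clients. A value of the federated type $\Fed_r(\mathbf d)$ over $\clients$ is a family $X=\{X^{(c)}\}_{c\in\clients}$ with $X^{(c)}\in\mathcal X_{n_c}(r,\mathbf d)$ for some counts $n_c\geq0$.
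\end{definition}

Listing the local tensors in client order presents $X$ as a nonempty \emph{word} $\word{Z_1,\dots,Z_m}$. Its \emph{virtual global tensor} is $\overline X=Z_1\cat r\cdots\cat r Z_m$. For words $X,Y$ of the same type, $XY$ is their concatenation as words, in which all clients stay separate. Thus
\begin{equation}\label{eq:bar}
\overline{XY}=\overline X\cat r\overline Y .
\end{equation}

\subsection{Typed expressions and primitive operations}

Expressions are formed from variables by well-typed applications of primitives. In the base signature $\Sigma_0$, every such application is defined by a rule of one of four kinds. Appendix~\ref{app:spec} gives the complete list.

\begin{enumerate}[leftmargin=2.5em, topsep=2pt, itemsep=2pt]
\item[(S)] \emph{Shared rule}. All arguments are shared, and so is the result.
\item[(L)] \emph{Local rule}. There are federated arguments $U_1,\dots,U_p$, with $p\ge1$, and a possibly empty list $S$ of shared arguments. The result is the federated tensor
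\[
F(U_1,\dots,U_p;S)=\big\{f(U_1^{(c)},\dots,U_p^{(c)};S)\big\}_{c\in\clients},
\]
where $f$ is the ordinary tensor operation named by the rule.
\item[(A)] \emph{Record-axis aggregation}. For $U:\Fed_\rho(\mathbf s)$, the result is $\alpha_\rho(U)=\alpha_\rho(\overline U)$, of type $\Sh(\mathbf s)$. Here $\alpha$ is a family of maps $\RR^n\to\RR$, $n\geq0$, applied to the fibers along axis $\rho$.
\item[(C)] \emph{Contraction}. For $U:\Fed_2((k))$ and $V:\Fed_1((l))$ with equal record counts at each client, the result is $\MM_{\Fed\Fed}(U,V)=\sum_{c\in\clients}U^{(c)}V^{(c)}$, of type $\Sh((k,l))$.
\end{enumerate}

Client names enter these rules only as indices, so nothing is lost by identifying federated tensors with words. Everything below also holds if further primitives of kinds (S) and (L) are added. This includes the conservative extensions of \citet{mailis2026}, as explained in Appendix~\ref{app:spec}.

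We consider expressions with one federated variable $x:\Fed_r(\mathbf d)$ and possibly some shared variables. As in the original setting, the expressions of a program must be defined on every input. An expression of federated type is \emph{client-local} if none of its primitives takes a federated argument to a shared result, that is, if it uses only (S) and (L). An expression of shared type is \emph{shared-only} if its variables are all shared.

\subsection{The splitting proposition}

\begin{proposition}[Splitting]\label{prop:split}
Let $e$ be client-local, and fix the values of its shared variables. Then $e(XY)=e(X)\,e(Y)$ for all inputs $X,Y$, where juxtaposition is concatenation of words.
\end{proposition}

\section{Shared-state factorizations}\label{sec:factorizations}

We now pass from expressions to programs. The statements of this section are proved in Appendix~\ref{app:proofs}.

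\subsection{Semantic shared-state factorizations}

A \emph{shared-output computation} $\sigma$ gives an output $\sigma_{\clients}(X)\in\RR^{\mathbf t}$ for each federation $\clients$ and each input $X:\Fed_r(\mathbf d)$ over it.

\begin{definition}[Shared-state factorization]\label{def:factorization}
A shared-state factorization of $\sigma$ is given by a commutative monoid $(M,\oplus,0_M)$ on a space $M=\RR^{\mathbf s_1}\times\dots\times\RR^{\mathbf s_q}$ with $q\ge1$, encoders $\phi_n:\mathcal X_n(r,\mathbf d)\to M$ for $n\ge0$, and a decoder $\psi:M\to\RR^{\mathbf t}$, such that \eqref{eq:factorization} holds for all $\clients$ and $X$.
\end{definition}

\subsection{One-round typed programs}

A \emph{merge structure} for an aggregation $\alpha_\rho$ with output shape $\mathbf s$ is a commutative monoid on $\RR^{\mathbf s}$ whose identity is the aggregate of the empty tensor and whose operation satisfies
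\begin{equation}\label{eq:merge}
\alpha_\rho(Z\cat\rho W)=\alpha_\rho(Z)\oplus\alpha_\rho(W)
\end{equation}
for all $Z,W$ with non-record shape $\mathbf s$, empty or not.

\begin{definition}[One-round typed program]\label{def:program}
A one-round typed program has state expressions $g_i(x):\Sh(\mathbf s_i)$ for $i=1,\dots,q$, with $q\ge1$, and a shared-only expression $h(y_1,\dots,y_q):\Sh(\mathbf t)$ in variables $y_i:\Sh(\mathbf s_i)$. Each $g_i$ comes with a merge $\oplus_i$ and is either
\begin{enumerate}[label=(\roman*), topsep=2pt, itemsep=0pt]
\item an aggregation $\alpha_\rho(e)$ of a client-local expression $e$ along its record axis $\rho$, with $\oplus_i$ given by a merge structure for $\alpha_\rho$; or
\item a contraction $\MM_{\Fed\Fed}(a,b)$ of client-local expressions $a,b$, with $\oplus_i$ equal to addition.
\end{enumerate}
Writing $g=(g_1,\dots,g_q)$, the program induces the computation $\sigma_{\clients}(X)=h(g(X))$.
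\end{definition}

The \emph{state monoid} of the program is the product $(M,\oplus,0_M)$ of the $q$ commutative monoids $(\RR^{\mathbf s_i},\oplus_i)$.

\begin{theorem}[One-round shared-state factorization]\label{thm:main}
The computation induced by any one-round typed program admits a shared-state factorization. One is given by the state monoid of the program, the decoder $\psi=h$, and the encoders
\[
\phi_n(Z)=g(\word Z),\qquad Z\in\mathcal X_n(r,\mathbf d).
\]
\end{theorem}

\begin{example}[A Gram matrix]
For $x:\Fed_1((k))$, take $g(x)=\MM_{\Fed\Fed}(x^\top,x)$. Running $g$ on one client gives the encoder $\phi_n(Z)=Z^\top Z$, and the merge is addition.
\end{example}

\begin{corollary}[Extraction and state dimension]\label{cor:extraction}
Let a valid typing derivation of the program, annotated with its merges, be stored as a directed acyclic graph $\mathcal D$ with constant-time access to annotations. A symbolic description of the factorization can be produced in $O(|\mathcal D|)$ time and space. Its state has dimension $\sum_{i=1}^q\prod_j(\mathbf s_i)_j$.
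\end{corollary}

The converse is phrased in terms of local realizations. A \emph{local realization} of a client-local expression $e$ is a family of maps $\widehat e_n$ with $e(X)^{(c)}=\widehat e_{n_c}(X^{(c)})$ for all $X$ and $c$. One-client inputs force
\begin{equation}\label{eq:hat}
e(\word Z)=\word{\widehat e_n(Z)},
\end{equation}
and Proposition~\ref{prop:split} shows that the maps defined by \eqref{eq:hat} do form a local realization.

\begin{definition}[Typed-realizable factorization]\label{def:realizable}
A shared-state factorization is typed-realizable if its merge is componentwise, its decoder agrees on all of $M$ with a shared-only expression $h$, and each component of its encoder is of one of two forms. The first is $Z\mapsto\alpha_\rho(\widehat e_n(Z))$, with $e,\alpha_\rho$ and the component merge as in Definition~\ref{def:program}(i). The second is $Z\mapsto\widehat a_n(Z)\widehat b_n(Z)$, with $a,b$ and the component merge as in Definition~\ref{def:program}(ii).
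\end{definition}

\begin{theorem}[One-round realization]\label{thm:converse}
The typed-realizable factorizations are exactly those that Theorem~\ref{thm:main} assigns to one-round typed programs. In particular, any computation with such a factorization is induced by a one-round typed program.
\end{theorem}

\subsection{Iterative typed programs}

\begin{definition}[Iterative typed program]
An iterative typed program has an initial state $\theta_0\in\RR^{\boldsymbol\tau_0}$ and rounds $t=0,\dots,T-1$. Round $t$ is a pair $(g_t,h_t)$ as in Definition~\ref{def:program}, whose expressions may also use a variable $\theta:\Sh(\boldsymbol\tau_t)$ and whose output type is $\Sh(\boldsymbol\tau_{t+1})$. Its update is $U_{t,\clients}(X,\theta)=h_t(g_t(X,\theta),\theta)$. The program sets $\theta_{t+1}=U_{t,\clients}(X,\theta_t)$ and returns $\theta_T$.
\end{definition}

\begin{theorem}[Iterative shared-state factorization]\label{thm:iterative}
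Let $M_t$ be the state monoid of round $t$, and put $\phi_{t,n}(Z;\theta)=g_t(\word Z,\theta)$ and $\psi_t=h_t$. For all $\clients$, $X$, and $\theta\in\RR^{\boldsymbol\tau_t}$,
\[
U_{t,\clients}(X,\theta)=\psi_t\Big(\bigoplus_{c\in\clients}\phi_{t,n_c}(X^{(c)};\theta),\ \theta\Big),
\]
where the merge is taken in $M_t$.
\end{theorem}

\section{Discussion}\label{sec:discussion}

The proof uses its two hypotheses in separate places. Client-locality gives Proposition~\ref{prop:split}, and the merge law \eqref{eq:merge} carries it through aggregation. Without client-locality, splitting can fail. For example, let $e(x)=x-\operatorname{Sum}_1(x)$, and let $X$ be one client holding the single scalar record $1$. Both records of $e(X)e(X)$ equal $0$, while both records of $e(XX)$ equal $-1$.

The argument cuts an input only between clients. It therefore does not care what a local primitive does with the records of one client, and such a primitive may even run several optimizer steps. For the same reason, it makes no claim about moving records from one client to another. That is the subject of the separate virtual-global consistency result of \citet{mailis2026}.

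\appendix

\section{Related work}\label{app:related}

This appendix compares our argument with the original proof and identifies the older ideas on which it rests.

\subsection{The original factorization proof}

The only earlier proof we know is that of \citet[Appendices~C and~D]{mailis2026}. It has four stages. It extracts a local map from each of eight kinds of primitive application and shows that the maps can be chosen uniformly over clients. It composes these maps, by induction, into families $\widehat e_n$. It defines encoders from the families, separately for aggregations and contractions. Finally, it verifies that merging those encoders reproduces the program. The last three stages are repeated for iterative programs, and the verification is repeated for the converse.

We replace the first stage by reading the semantic definitions as instances of one rule, (L). On its own, that would only be a change of presentation. The change in the argument is that we prove an equation where the original proves an existence statement. There are no local maps to choose or compose, no encoder to assemble, and no assembled encoder to compare with the program. Uniformity over clients is automatic, since every client runs the same $g$. Both proofs use an induction on syntax and the same product monoid. The families $\widehat e_n$ appear here only in order to state and prove the converse.

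\subsection{List homomorphisms and distributed aggregation}

A function that respects list concatenation is a reduction of its values on singletons. This is the homomorphism lemma of \citet{bird1986}; see also \citet{gibbons1996}. It is the last line of our proof of Theorem~\ref{thm:main}. The induction for Proposition~\ref{prop:split} follows the standard argument that homomorphisms commute with terms \citep[Chapter~II]{burris1981}.

Homomorphisms are also familiar in distributed aggregation. \citet{lin2013} advocates monoids as a design principle for MapReduce. \citet{chen2017} characterize deterministic Spark aggregation by a homomorphism into a commutative monoid. Closest in method is \citet{fegaras2015}, who rewrites a database query as a homomorphism followed by an answer function. These play the roles of our $g$ and $h$.

\subsection{Summary of the contribution}

The merge law \eqref{eq:merge}, which \citet{mailis2026} require of each aggregation, is already a homomorphism law for records. Our observation is that the entire state of a program obeys such a law for clients, and that their factorization theorems follow directly from it.

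\section{Formal specification of the primitives}\label{app:spec}

\subsection{The base signature}

The signature $\Sigma_0$ consists of scalar functions $u:\RR\to\RR$, binary functions and comparisons $\beta:\RR^2\to\RR$, aggregations $\alpha_j$, axis permutations $\pi$, and three matrix products. On ordinary tensors, $u$ and $\beta$ act entrywise, $\alpha_j$ reduces each fiber along axis $j$, and $\pi$ reorders the axes. Broadcasting pads a shape on the left with ones and repeats entries along axes of extent one. We write $S_Z$ for $S$ broadcast to the shape of $Z$.

Applied to shared arguments, $u,\beta,\alpha_j,\pi$ have their ordinary meaning, with broadcasting for $\beta$. These are the applications of kind (S). The applications with a federated argument are (A), (C), and those in Table~\ref{tab:local}. The table transcribes the defining clauses in \citet[Appendices~B.4 and~B.5]{mailis2026}.

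\begin{table}[ht]
\centering
\small
\caption{The base applications of kind (L). The letters $Z,W$ stand for $U^{(c)},V^{(c)}$. In the first six rows, $U$ has type $\Fed_\rho(\mathbf u)$.}
\label{tab:local}
\medskip
\begin{tabular}{llll}
\toprule
Application & Condition & Result type & Value of $f$\\
\midrule
$u(U)$ & none & that of $U$ & $u(Z)$\\
$\beta(U,V)$ & same type and local shapes & that of $U$ & $\beta(Z,W)$\\
$\beta(U,S)$ & $S$ broadcastable & that of $U$ & $\beta(Z,S_Z)$\\
$\beta(S,U)$ & $S$ broadcastable & that of $U$ & $\beta(S_Z,Z)$\\
$\alpha_j(U)$ & $j\neq\rho$ & axis $j$ deleted & $\alpha_j(Z)$\\
$\pi(U)$ & $\pi$ permutes the axes of $U$ & axes permuted & $\pi(Z)$\\
$\MM_{\Fed\Sh}(U,S)$ & $U:\Fed_1((k))$, $S:\Sh((k,l))$ & $\Fed_1((l))$ & $ZS$\\
$\MM_{\Sh\Fed}(S,U)$ & $S:\Sh((l,k))$, $U:\Fed_2((k))$ & $\Fed_2((l))$ & $SZ$\\
\bottomrule
\end{tabular}
\end{table}

Here $S$ is broadcastable if it has at most as many axes as $U$ and, after padding, has extent one on the record axis and extent one or that of $U$ on every other axis. When axes are deleted or permuted, the record axis of the result is the new position of axis $\rho$.

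\subsection{Conservative extensions}

The extensions of \citet[Appendix~K]{mailis2026} add two kinds of application. Those with only shared arguments have shared results, so they are of kind (S). The others are required to compute each local output from the local and shared inputs, by a map that may depend on the local shapes but not on the client. A tensor carries its shape, so these maps together form one function $f$, and the application is of kind (L). That paper also requires agreement with centralized evaluation, which is not needed here.

\section{Proofs for shared-state factorizations}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
Inside $e$, a shared result can only come from rule (S), whose arguments are again shared. Hence no shared subexpression of $e$ contains $x$, and each has the same value on $X$, $Y$, and $XY$.

We use induction on $e$. The claim is trivial for $e=x$. Otherwise $e=F(e_1,\dots,e_p;S)$ is of kind (L), with each $e_j$ client-local and with $S$ independent of the input. By induction, $e_j(XY)=e_j(X)\,e_j(Y)$. All $p$ of these words are cut at the same position, because each $e_j(X)$ has one letter per client of $X$. Rule (L) applies $f$ position by position, so it produces $e(X)$ before the cut and $e(Y)$ after it.
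\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We check \eqref{eq:hom} in each component. If $g_i=\alpha_\rho(e)$, then Proposition~\ref{prop:split}, \eqref{eq:bar}, and \eqref{eq:merge} give
\[
g_i(XY)=\alpha_\rho\big(\overline{e(X)}\cat\rho\overline{e(Y)}\big)=g_i(X)\oplus_i g_i(Y).
\]
If $g_i=\MM_{\Fed\Fed}(a,b)$, apply Proposition~\ref{prop:split} to $a$ and $b$. The terms of the sum (C) for $XY$ are those for $X$ followed by those for $Y$, so $g_i(XY)=g_i(X)+g_i(Y)$.

Every input is a concatenation $X=\word{Z_1}\cdots\word{Z_m}$ of one-client inputs. Repeated use of \eqref{eq:hom} gives
\[
\sigma_{\clients}(X)=h(g(X))=h\big(g(\word{Z_1})\oplus\dots\oplus g(\word{Z_m})\big),
\]
which is \eqref{eq:factorization}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:extraction}]
The encoder and decoder are the subgraphs of $\mathcal D$ rooted at $g_1,\dots,g_q$ and at $h$, the former evaluated on one client. It suffices to copy $\mathcal D$ and list these roots, together with references to the $q$ shapes and merges. This takes linear time and space. The dimension is the number of coordinates of $\prod_i\RR^{\mathbf s_i}$.
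\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
The expressions and merges that witness Definition~\ref{def:realizable} are exactly the data of a one-round typed program. For this program, \eqref{eq:hat} and rules (A) and (C) show that $g_i(\word Z)$ equals $\alpha_\rho(\widehat e_n(Z))$ in case (i) and $\widehat a_n(Z)\widehat b_n(Z)$ in case (ii). Thus Definition~\ref{def:realizable} and Theorem~\ref{thm:main} attach the same monoid, encoders, and decoder to the same data. By \eqref{eq:factorization}, these determine the computation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iterative}]
Fix $t$ and $\theta$. Proposition~\ref{prop:split} allows shared variables with fixed values, so the proof of Theorem~\ref{thm:main} applies unchanged to $g_t(\cdot,\theta)$ and $h_t(\cdot,\theta)$. The monoid $M_t$ is specified by the program and does not depend on $\theta$.
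\end{proof}

\end{document}
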